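\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Approximate controllability of a neutral equation]{A short proof of approximate controllability for a neutral integro-differential equation with memory and bounded nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arora and Nandakumaran proved that a semilinear neutral integro-differential equation of parabolic type inherits approximate controllability from its linear part. They assume that the generator has compact resolvent, that the nonlinearity is an integrably bounded Carath\'eodory map, and that the state space is separable and reflexive with uniformly convex dual. We give a short proof which needs no assumption on the Banach state space. Analyticity of the resolvent family allows the control to be confined to a short final interval, on which the nonlinearity has little effect. Solutions are obtained from Tonelli's delayed approximations. The proof uses no fixed point theorem, no weak compactness, no optimal control problem and no geometry of Banach spaces. We illustrate it with a heat equation with memory in the supremum norm.
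\end{abstract}
\keywords{Approximate controllability, neutral equation, analytic resolvent family, Tonelli approximation}
\subjclass[2020]{93B05, 34K40, 45N05}
\maketitle

\section{Introduction}

Let $\W$ be a Banach space, $\UU$ a Hilbert space and $J=[0,T]$. We consider the control system
\begin{equation}\label{SEq}
\left\{
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big[w(t)+\int_{-\infty}^{t}\mathrm G(t-s)w(s)\dd s\Big]
&=\mathrm Aw(t)+\int_{-\infty}^{t}\mathrm N(t-s)w(s)\dd s\\
&\qquad+\mathrm Bu(t)+f(t,w_t),\quad t\in(0,T],\\
w_0&=\psi\in\mathfrak B.
\end{aligned}\right.
\end{equation}
The operator $\mathrm A$ generates an analytic semigroup, $\mathrm G$ and $\mathrm N$ are operator-valued kernels, $\mathrm B:\UU\to\W$ is bounded and linear, and $u\in\mathrm L^2(J;\UU)$. The history $w_t=w(t+\cdot)$ lies in a phase space $\mathfrak B$. Such equations come from the theory of heat flow in materials with fading memory \cite{GP,Nu}. Their resolvent family was constructed by Dos Santos, Henr\'iquez and Hern\'andez \cite{DHH}.

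Whether approximate controllability survives a nonlinear perturbation is an old question; see Naito and Seidman \cite{NS} and Mahmudov \cite{Ma}. For \eqref{SEq}, Arora and Nandakumaran \cite[Theorem 4.2]{AN} showed that it does when $\mathrm A$ has compact resolvent, $f$ is an integrably bounded Carath\'eodory map, and $\W$ is separable and reflexive with uniformly convex dual. They derive a regularized feedback from a regulator problem and study its continuity through the geometry of $\W$. They then solve the resulting equation by Schauder's theorem and remove the regularization by weak compactness in $\mathrm L^1$.

Another known method steers the system only just before time $T$. It appears in the work of Bashirov and Ghahramanlou \cite{BG}. Guevara and Leiva \cite{GL} apply it in Hilbert spaces, assuming unique solvability and an eigenfunction expansion. For resolvent families, the closest statements are \cite[Theorem 4.4]{AN} (but see Remark \ref{rem:lip}), Arora and Ponce \cite[Theorem 3.15]{AP}, and Jindal, Arora and Mohan \cite[Theorem 4.3]{JAM}. These three assume that the linear system is approximately controllable on \emph{every} interval $[0,t]$, $0<t\le T$. All three papers use fixed point theorems for existence, together with an approximate semigroup law for the resolvent family.

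We show that the second method proves \cite[Theorem 4.2]{AN} in full, and without those tools. There are three points.
\begin{enumerate}
\item The resolvent family is analytic in time. Hence approximate controllability of the linear system on $J$ already implies it on every final interval $(\tau,T]$.
\item We first solve the equation with $f$ switched off after $\tau$. The value of this solution at $T$ contains the whole effect of the past, so the equation need not be restarted at $\tau$ and no semigroup law is needed.
\item The control is then a fixed function rather than a feedback. Only Volterra equations remain, and delayed approximations solve them.
\end{enumerate}
The first argument is classical for analytic semigroups (see \cite{Fa,Tr}), and the approximation scheme is Tonelli's \cite{To}. Our contribution is to combine these ideas with steering on a final interval. The resulting proof works in every Banach space. Apart from textbook analysis, it quotes only the construction of the resolvent family in \cite{DHH}, which is needed to define mild solutions at all. No lemma of \cite{AN} is used.

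\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ for the pairing of $\W$ with $\W^*$, $\|\cdot\|_\infty$ for the norm of $C(J;\W)$, and $\|\cdot\|_1$ for the graph norm on $D(\mathrm A)$. A hat denotes the Laplace transform. If $\W$ is real, formulas involving complex numbers refer to its complexification.

\subsection{Resolvent operator}
We keep the standing conditions of \cite{DHH,AN} throughout. In them $C,\alpha>0$ and $\nu\in(\pi/2,\pi)$ are constants, and the estimates in $\lambda$ hold on $\Lambda_\nu=\{\lambda\ne0:|\arg\lambda|<\nu\}$.
\begin{enumerate}
\item[(Cd1)] $\mathrm A$ generates an analytic semigroup, $\Lambda_\nu\subset\rho(\mathrm A)$ and $\|(\lambda-\mathrm A)^{-1}\|\le C/|\lambda|$.
\item[(Cd2)] $\mathrm G:[0,\infty)\to\mathcal L(\W)$ is strongly continuous, and $\widehat{\mathrm G}(\lambda)z$ converges absolutely for $z\in\W$ and $\operatorname{Re}\lambda>0$. The function $\widehat{\mathrm G}$ extends analytically to $\Lambda_\nu$, with $\|\widehat{\mathrm G}(\lambda)\|\le C|\lambda|^{-\alpha}$ and $\|\widehat{\mathrm G}(\lambda)z\|\le C|\lambda|^{-1}\|z\|_1$ for $z\in D(\mathrm A)$.
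\item[(Cd3)] Each $\mathrm N(t)$ is closed, with domain containing $D(\mathrm A)$. For $z\in D(\mathrm A)$, the function $\mathrm N(\cdot)z$ is strongly measurable and $\|\mathrm N(t)z\|\le\varPi(t)\|z\|_1$, where $\varPi\in\mathrm L^1_{\rm loc}(\mathbb R^+)$ has a Laplace transform on $\operatorname{Re}\lambda>0$. As a function with values in $\mathcal L(D(\mathrm A);\W)$, $\widehat{\mathrm N}$ extends analytically to $\Lambda_\nu$ and tends to $0$ as $|\lambda|\to\infty$.
\item[(Cd4)] Some subspace $Y\subset D(\mathrm A)$, dense for the graph norm, is mapped into $D(\mathrm A)$ by $\mathrm A$, $\widehat{\mathrm N}(\lambda)$ and $\widehat{\mathrm G}(\lambda)$. For $z\in Y$ one has $\|\mathrm A\widehat{\mathrm N}(\lambda)z\|\le C\|z\|_1$ and $\|\widehat{\mathrm G}(\lambda)z\|_1\le C|\lambda|^{-\alpha}\|z\|_1$.
\end{enumerate}
They enter only through the following result.

\begin{theorem}[{\cite[Lemma 2.2 and Theorem 2.1]{DHH}}]\label{thm:res}
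Under \textup{(Cd1)--(Cd4)}, the equation
\[
\frac{\mathrm d}{\mathrm dt}\Big[w(t)+\int_0^t\mathrm G(t-s)w(s)\dd s\Big]=\mathrm Aw(t)+\int_0^t\mathrm N(t-s)w(s)\dd s
\]
has a unique resolvent family $(\R(t))_{t\ge0}\subset\mathcal L(\W)$. It is strongly continuous and exponentially bounded, $\R(0)=\mathrm I$, and for $t>0$
\begin{equation}\label{contour}
\R(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\mathrm F(\lambda)\dd\lambda,\qquad
\mathrm F(\lambda)=\big(\lambda+\lambda\widehat{\mathrm G}(\lambda)-\mathrm A-\widehat{\mathrm N}(\lambda)\big)^{-1}.
\end{equation}
Here $\theta\in(\pi/2,\nu)$, $r$ is large, and $\Gamma$ consists of the rays $\{se^{\pm i\theta}:s\ge r\}$ and the arc $\{re^{i\phi}:|\phi|\le\theta\}$, oriented counterclockwise. Near $\Gamma$, the $\mathcal L(\W)$-valued function $\mathrm F$ is analytic and $\lambda\mathrm F(\lambda)$ is bounded.
\end{theorem}

The next two lemmas are standard in substance (compare \cite[Lemma 3.11]{DHH}), and we prove them in full.

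\begin{lem}\label{lem:an}
The map $\R:(0,\infty)\to\mathcal L(\W)$ is real analytic, and in particular norm continuous. If $\mathrm A$ has compact resolvent, then $\R(t)$ is compact for $t>0$.
\end{lem}

\begin{proof}
Let $t$ range over a compact subset of the open sector $|\arg t|<\theta-\pi/2$. On the rays of $\Gamma$ we have
\[
|e^{\lambda t}|=e^{|\lambda||t|\cos(\arg t\pm\theta)}\le e^{-c|\lambda|}
\]
for some $c>0$. So \eqref{contour} converges in operator norm, locally uniformly in the sector, and is holomorphic there.

Let $(\lambda_0-\mathrm A)^{-1}$ be compact. Since $\mathrm F(\lambda)$ maps into $D(\mathrm A)$, the operator $(\lambda_0-\mathrm A)\mathrm F(\lambda)$ is bounded by the closed graph theorem. Composing it with $(\lambda_0-\mathrm A)^{-1}$ shows that $\mathrm F(\lambda)$ is compact. Hence so is the norm convergent integral \eqref{contour}.
\end{proof}

Put $K=\sup_{t\in J}\|\R(t)\|$ and $\R(t)=0$ for $t<0$. For $h\in\mathrm L^1(J;\W)$ define
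\[
(\V h)(t)=\int_0^T\R(t-s)h(s)\dd s,\qquad t\le T.
\]
Thus $(\V h)(t)$ depends only on $h|_{[0,t]}$ and vanishes for $t\le0$, and $\|\V h\|_\infty\le K\|h\|_{\mathrm L^1}$.

\begin{lem}\label{lem:comp}
Let $\gamma\in\mathrm L^1(J;\mathbb R^+)$ and $\mathcal D_\gamma=\{h\in\mathrm L^1(J;\W):\|h(s)\|\le\gamma(s)\text{ a.e.}\}$. Then $\V(\mathcal D_\gamma)$ is equicontinuous; in particular, $\V$ maps $\mathrm L^1(J;\W)$ into $C(J;\W)$. If $\mathrm A$ has compact resolvent, then $\V(\mathcal D_\gamma)$ is relatively compact in $C(J;\W)$.
\end{lem}

\begin{proof}
For $h\in\mathcal D_\gamma$ and $t,t'\in J$,
\[
\|(\V h)(t')-(\V h)(t)\|\le\int_0^T\|\R(t'-s)-\R(t-s)\|\gamma(s)\dd s .
\]
The integrand is at most $2K\gamma(s)$ and tends to $0$ as $t'\to t$, for each $s\ne t$. Dominated convergence gives equicontinuity.

Now let $\mathrm A$ have compact resolvent and fix $t\in(0,T]$. Divide $[0,t)$ into $n$ equal intervals $I_j$ with left endpoints $s_j$. Each $\R(t-s_j)$ is compact, so the sums
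\[
\sum_{j=1}^n\R(t-s_j)\int_{I_j}h(s)\dd s,\qquad h\in\mathcal D_\gamma,
\]
form a relatively compact set. Each sum differs from $(\V h)(t)$ by at most
\[
\sum_{j=1}^n\int_{I_j}\|\R(t-s)-\R(t-s_j)\|\gamma(s)\dd s,
\]
which tends to $0$ as $n\to\infty$, again by dominated convergence. Hence $\{(\V h)(t):h\in\mathcal D_\gamma\}$ is totally bounded. For $t=0$ this set is $\{0\}$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\subsection{Phase space}
The space $\mathfrak B$ is a seminormed space of functions $(-\infty,0]\to\W$ satisfying the axioms of Hale and Kato \cite{HK}, in the form (A1)--(A3) of \cite{AN}. For $\psi\in\mathfrak B$, let
\[
Z_\psi=\{w\in C(J;\W):w(0)=\psi(0)\},
\]
and extend each $w\in Z_\psi$ by $\psi$ to negative times. We use only the following part of the axioms. For $w,z\in Z_\psi$, the map $t\mapsto w_t$ is continuous from $J$ to $\mathfrak B$, and
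\begin{equation}\label{phase}
\|w_t-z_t\|_{\mathfrak B}\le H\sup_{0\le s\le t}\|w(s)-z(s)\|,\qquad t\in J,
\end{equation}
with a constant $H$ independent of $w$, $z$ and $t$.

\subsection{Mild solution and controllability operator}
The initial history contributes the terms
\[
f_1(t)=-\int_{-\infty}^0\mathrm G(t-s)\psi(s)\dd s,\qquad f_2(t)=\int_{-\infty}^0\mathrm N(t-s)\psi(s)\dd s.
\]
Call $\psi\in\mathfrak B$ \emph{admissible} if $f_1'$ and $f_2$ exist as elements of $\mathrm L^1(J;\W)$. This is what the formula for a mild solution requires. It is also assumed in \cite[Theorem 4.1]{AN}, on which \cite[Theorem 4.2]{AN} rests. For such $\psi$, define $a\in Z_\psi$ and the substitution operator $\Phi$ by
\[
a(t)=\R(t)\psi(0)+\V(f_1'+f_2)(t),\qquad(\Phi w)(t)=f(t,w_t).
\]

\begin{Def}
A \emph{mild solution} of \eqref{SEq} with control $u$ is a function $w\in Z_\psi$ such that
\begin{equation}\label{mild}
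w=a+\V(\mathrm Bu)+\V(\Phi w)\quad\text{on }J.
\end{equation}
The system is \emph{approximately controllable} on $J$ if, for every admissible $\psi$, every $\zeta_1\in\W$ and every $\epsilon>0$, some control $u\in\mathrm L^2(J;\UU)$ has a mild solution with $\|w(T)-\zeta_1\|\le\epsilon$.
\end{Def}

Under the assumptions below, mild solutions need not be unique. As in the proof of \cite[Theorem 4.2]{AN}, the task is therefore to produce a control together with a solution. The controllability operator is
\[
\mathrm L_Tu=\V(\mathrm Bu)(T)=\int_0^T\R(T-s)\mathrm Bu(s)\dd s,\qquad u\in\mathrm L^2(J;\UU).
\]

\begin{Ass}
We use the following hypotheses.
\begin{enumerate}
\item[(H0$'$)] The range of $\mathrm L_T$ is dense in $\W$; that is, the linear system is approximately controllable on $J$.
\item[(H1)] The operator $(\lambda_0-\mathrm A)^{-1}$ is compact for some $\lambda_0\in\rho(\mathrm A)$.
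\item[(H2)] The map $f:J\times\mathfrak B\to\W$ is strongly measurable in $t$ for each $\phi$, and continuous in $\phi$ for a.e.\ $t$. There is $\gamma\in\mathrm L^1(J;\mathbb R^+)$ with $\|f(t,\phi)\|\le\gamma(t)$ for a.e.\ $t$ and all $\phi$.
\end{enumerate}
\end{Ass}

Hypotheses (H1) and (H2) are those of \cite{AN}. In place of (H0$'$), that paper takes $\W$ separable and reflexive with uniformly convex dual, with duality mapping $\mathscr J:\W\to\W^*$, and assumes:
\begin{enumerate}
\item[(H0)] For each $y\in\W$, the solution $z_\lambda$ of $\lambda z_\lambda+\mathrm L_T\mathrm L_T^*\mathscr J[z_\lambda]=\lambda y$ tends to $0$ in $\W$ as $\lambda\downarrow0$.
\end{enumerate}

\section{Linear control system}

We first check that (H0$'$) covers the setting of \cite{AN}, and then move the controls to a final interval.

\begin{lem}\label{lem:H0}
Hypothesis \textup{(H0)} implies \textup{(H0$'$)}.
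\end{lem}

\begin{proof}
The vector $y-z_\lambda=\mathrm L_T\big(\lambda^{-1}\mathrm L_T^*\mathscr J[z_\lambda]\big)$ lies in the range of $\mathrm L_T$ and tends to $y$.
\end{proof}

\begin{lem}\label{lem:short}
Assume \textup{(H0$'$)} and let $0<\tau<T$. Then the subspace
\[
\{\mathrm L_Tu:u\in\mathrm L^2(J;\UU),\ u=0\text{ on }[0,\tau]\}
\]
is dense in $\W$.
\end{lem}

\begin{proof}
Let $w^*\in\W^*$ annihilate this subspace. Fix $v\in\UU$ and put $q(s)=\langle\R(s)\mathrm Bv,w^*\rangle$. Taking $u=\one_{(T-t,T]}v$ gives $\int_0^tq(s)\dd s=0$ for $0<t<T-\tau$, so $q=0$ on $(0,T-\tau)$. By Lemma \ref{lem:an} and the identity theorem, $q=0$ on $(0,\infty)$. Since $v$ was arbitrary,
\[
\langle\mathrm L_Tu,w^*\rangle=\int_0^T\langle\R(T-s)\mathrm Bu(s),w^*\rangle\dd s=0\qquad\text{for all }u\in\mathrm L^2(J;\UU).
\]
Thus $w^*=0$ by (H0$'$), and the Hahn--Banach theorem gives the claim.
\end{proof}

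\section{Semilinear control problem}

We begin with an existence result of Peano type, in which the nonlinearity acts only on a prescribed interval.

\begin{theorem}\label{thm:ex}
Assume \textup{(H1)} and \textup{(H2)}. For every $\psi\in\mathfrak B$, $b\in Z_\psi$ and interval $I\subset J$, there is $w\in Z_\psi$ such that
\[
w=b+\V(\one_I\Phi w)\quad\text{on }J.
\]
\end{theorem}

\begin{proof}
For $w\in Z_\psi$, the map $t\mapsto w_t$ is a uniform limit of step functions. By (H2), $\Phi w$ is therefore strongly measurable and lies in $\mathcal D_\gamma$. By \eqref{phase} and dominated convergence, $\Phi:Z_\psi\to\mathrm L^1(J;\W)$ is continuous.

\smallskip\noindent\textbf{Step 1:} \emph{A delayed equation.} Define $P_n:Z_\psi\to Z_\psi$ by
\[
(P_nw)(t)=b(t)+\V(\one_I\Phi w)(t-T/n).
\]
If two functions agree on $[0,t]$, their images agree on $[0,t+T/n]\cap J$. Since $b$ and $P_nb$ agree at $0$, it follows that $P_n^{\,n}b=P_n^{\,n+1}b$ on $J$. So $w^n=P_n^{\,n}b$ satisfies
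\[
w^n(t)=b(t)+v^n(t-T/n),\qquad\text{where }v^n=\V(\one_I\Phi w^n).
\]

\noindent\textbf{Step 2:} \emph{Removing the delay.} By Lemma \ref{lem:comp}, a subsequence of $(v^n)$ converges uniformly on $(-\infty,T]$ to a continuous function $v$ vanishing on $(-\infty,0]$. As $v$ is uniformly continuous, $w^n\to w:=b+v$ uniformly on $J$ along this subsequence. Continuity of $\Phi$ and $\V$ now gives $v=\V(\one_I\Phi w)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\W$ be any Banach space, and assume \textup{(Cd1)--(Cd4)}, \textup{(H0$'$)}, \textup{(H1)} and \textup{(H2)}. Then the system \eqref{SEq} is approximately controllable on $J$. In particular, this holds in the setting of \cite[Theorem 4.2]{AN}, where \textup{(H0)} is assumed in place of \textup{(H0$'$)}.
\end{theorem}

\begin{proof}
Fix an admissible $\psi$, a target $\zeta_1\in\W$ and $\epsilon>0$. Choose $\tau\in(0,T)$ with $K\int_\tau^T\gamma(s)\dd s\le\epsilon/2$. By Theorem \ref{thm:ex}, there is $z\in Z_\psi$ with
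\begin{equation}\label{first}
z=a+\V(\one_{[0,\tau]}\Phi z).
\end{equation}
By Lemma \ref{lem:short}, there is a control $u$ vanishing on $[0,\tau]$ such that
\[
\|z(T)+\mathrm L_Tu-\zeta_1\|\le\epsilon/2 .
\]
By Theorem \ref{thm:ex} with $b=z+\V(\mathrm Bu)$, there is $w\in Z_\psi$ with
\begin{equation}\label{second}
w=z+\V(\mathrm Bu)+\V(\one_{(\tau,T]}\Phi w).
\end{equation}
The last two terms vanish on $[0,\tau]$. Hence $w=z$ on $(-\infty,\tau]$, and so $\Phi w=\Phi z$ on $[0,\tau]$. Substituting \eqref{first} into \eqref{second} therefore gives \eqref{mild}, so $w$ is a mild solution with control $u$. Finally, \eqref{second} at time $T$ yields
\[
\|w(T)-\zeta_1\|\le\|z(T)+\mathrm L_Tu-\zeta_1\|+K\int_\tau^T\gamma(s)\dd s\le\epsilon .
\]
The last assertion of the theorem follows from Lemma \ref{lem:H0}.
\end{proof}

\begin{rem}\label{rem:lip}
Suppose that $\|f(t,\phi)-f(t,\tilde\phi)\|\le\beta(t)\|\phi-\tilde\phi\|_{\mathfrak B}$ with $\beta\in\mathrm L^1(J;\mathbb R^+)$.

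(a) If (H2) is kept, then (H1) may be dropped from Theorem \ref{thm:main}, since it was used only to prove Theorem \ref{thm:ex}. Indeed, for $Pw=b+\V(\one_I\Phi w)$, induction with \eqref{phase} gives
\[
\|P^{n+1}b-P^nb\|_\infty\le\frac{(KH\|\beta\|_{\mathrm L^1})^n}{n!}\,\|Pb-b\|_\infty ,
\]
so $P^nb$ converges to a solution of $w=Pw$.

(b) The bound in (H2) cannot simply be replaced by the Lipschitz condition. Take $\W=\mathbb R^2$, $\UU=\mathbb R$, $\mathrm G=\mathrm N=0$, $\delta>0$ and
\[
\mathrm A=\begin{pmatrix}-1&\delta\\0&-1\end{pmatrix},\qquad
\mathrm B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
f(t,\phi)=\begin{pmatrix}-\delta\phi_2(0)\\0\end{pmatrix}.
\]
Since $\mathrm B$ and $\mathrm{AB}$ are independent, the linear system is controllable on every interval. The Lipschitz constant of $f$ tends to $0$ with $\delta$. Yet the first component of every solution satisfies $x'=-x$, whatever the control. Thus the separate statement \cite[Theorem 4.4]{AN}, which assumes only that $f$ is continuous and Lipschitz, needs a further hypothesis such as the one in (a).
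\end{rem}

\section{Application}

We take the memory kernels from the example in \cite{AN}, but work in a nonreflexive space and with a bounded nonlinearity that need not be Lipschitz.

\begin{Ex}
Let $0<\alpha<1$ and $\kappa,\mu>0$. Let $p:\mathbb R^2\to\mathbb R$ be bounded and continuous with $p(0,0)=0$. For $t\in(0,T]$ and $\xi\in(0,\pi)$, consider
\begin{equation}\label{heat}
\begin{aligned}
&\frac{\partial}{\partial t}\Big[w(t,\xi)+\int_{-\infty}^t(t-s)^\alpha e^{-\kappa(t-s)}w(s,\xi)\dd s\Big]\\
&\quad=\frac{\partial^2w}{\partial\xi^2}(t,\xi)+\int_{-\infty}^te^{-\mu(t-s)}w(s,\xi)\dd s+(\mathrm Bu(t))(\xi)+p\big(w(t,\xi),w(t-1,\xi)\big),
\end{aligned}
\end{equation}
with $w(t,0)=w(t,\pi)=0$ and $w_0=\psi$. Here $\UU=\mathrm L^2(0,\pi)$, and $\mathrm Bv$ is the solution $g$ of $-g''=v$, $g(0)=g(\pi)=0$. Let $\W=\{g\in C[0,\pi]:g(0)=g(\pi)=0\}$, and let $\mathfrak B$ consist of the bounded uniformly continuous functions $(-\infty,0]\to\W$. Both spaces carry the supremum norm.
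\end{Ex}

\noindent\textbf{Step 1:} \emph{The resolvent family.} The operator $\mathrm Ag=g''$, with domain $\{g\in C^2[0,\pi]:g,g''\in\W\}$, generates a bounded analytic semigroup and has compact resolvent (see \cite[Section 3.1]{Lu}). This gives (Cd1) and (H1). The kernels have transforms
\[
\widehat{\mathrm G}(\lambda)=\Gamma(\alpha+1)(\lambda+\kappa)^{-\alpha-1}\mathrm I,\qquad\widehat{\mathrm N}(\lambda)=(\lambda+\mu)^{-1}\mathrm I .
\]
On $\Lambda_\nu$, both $|\lambda+\kappa|$ and $|\lambda+\mu|$ are at least $c(1+|\lambda|)$ for some $c>0$. Hence (Cd2)--(Cd4) hold with $Y=D(\mathrm A^2)$.

\smallskip\noindent\textbf{Step 2:} \emph{Approximate controllability.} Both scalar kernels belong to $\mathrm W^{1,1}(0,\infty)$, so every $\psi\in\mathfrak B$ is admissible. The map $f(t,\phi)=p(\phi(0),\phi(-1))$ satisfies (H2), because $p$ is bounded and uniformly continuous on bounded sets. For $v\in\UU$,
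\[
\mathrm L_T\big(\delta^{-1}\one_{(T-\delta,T]}v\big)=\frac1\delta\int_0^\delta\R(s)\mathrm Bv\dd s\to\mathrm Bv\qquad\text{as }\delta\downarrow0 .
\]
The range of $\mathrm B$ contains the dense subspace $D(\mathrm A)$, so (H0$'$) holds. By Theorem \ref{thm:main}, the system \eqref{heat} is approximately controllable in the supremum norm.

\section{Concluding remarks}

Each hypothesis has one role in the proof. Analyticity and (H0$'$) provide a control supported near $T$. Compactness provides solutions. The bound on $f$ keeps the approximate solutions in a compact set and makes the final error independent of the size of the control. The argument gives no estimate of that size, and it does not address the optimal controls studied in \cite[Section 3]{AN}, which Theorem \ref{thm:main} does not require.

\end{document}
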